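# Approximating Nash Equilibria in Finite-Horizon Multi-Adversarial Team Markov Games: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Multi-Adversarial Team Game (MATG), agents with a common payoff randomise independently against several adversaries who do not interact with one another. Maddila, Sabbadin and Vinyals proved that, in the finite-horizon Markov version with additive transitions, an $\varepsilon$-Nash equilibrium can be computed in time polynomial in the game parameters and $1/\varepsilon$. Their proof invokes an approximation scheme for normal-form MATGs, which carries most of the difficulty. This paper gives a short proof of the whole result, including the normal-form part. The adversaries play logit responses, and any team member with a profitable deviation takes a small step towards it. The inequality $e^t\le 1+t+t^2$ shows that each step lowers a bounded potential by a fixed amount. The argument needs no Moreau envelope, duality, projection or linear program.

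## 1 INTRODUCTION

Adversarial team games [Von Stengel and Koller, 1997] oppose one adversary to a team whose members share a payoff but cannot correlate their actions. Their Nash equilibria (NE) can be approximated in polynomial time by the GradientDescentMax (GDM) algorithm of Anagnostides et al. [2023]. Maddila et al. [2026a] extended it, under the name MATG-GDM, to several independent adversaries.

Maddila et al. [2026b] then studied these games over a finite horizon. They showed that the problem is PPAD-hard with two adversaries. Their main theorem (Theorem 3 there) restores tractability when transitions are *additive*: backward induction reduces the Markov game to normal-form MATGs, which are handed to MATG-GDM. A reader who wants the full proof must therefore also go through the analysis of that solver. This raises a question: *can the theorem be proved directly, with no convergence theory for nonsmooth optimisation?*

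**Original contributions.** *First*, we give a four-line algorithm for MATGs whose analysis consists of two elementary estimates (Proposition 1). This is where the simplification lies. It makes $O(m^2\log B/\delta^3)$ updates at precision $\delta$, for $m$ adversaries with at most $B$ actions each, whatever the size of the team. The bound reported for MATG-GDM is of order $\delta^{-4}$. *Second*, we deduce the main theorem under its original hypotheses, with a deterministic algorithm and with bit complexity included (Theorem 1).

Sections 4 and 5 form the complete proof. The resulting algorithm differs from that of Maddila et al. [2026b] only in its stage solver. Since their statement names a particular algorithm, Appendix A also proves the guarantee with the gradient-based solver left in place. The main text does not depend on it.

## 2 RELATED WORK

The analysis of GDM [Anagnostides et al., 2023] has two parts. A Moreau envelope is used to show that the team approaches stationarity for the nonsmooth function $\max_{\mathbf y}U(\cdot,\mathbf y)$, where $U$ is the team's loss. Linear programming duality then supplies an adversary strategy that completes an equilibrium. Hollender et al. [2025] avoid the envelope for independent adversaries by using duality and KKT multipliers, but only in polymatrix games.

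The closest earlier idea is due to Kalogiannis et al. [2024]. For infinite-horizon games with one adversary, they observe that regularising the adversary makes the linear program unnecessary. They use a quadratic regulariser, Danskin's theorem, a continuity estimate for the resulting gradient, and a convergence theorem for inexact projected gradient descent. Regularising the maximiser is also standard in nonconvex–concave optimisation, where it has been combined with Frank–Wolfe steps [Nouiehed et al., 2019, Giang-Tran et al., 2026].

Our solver belongs to this family, and its ingredients are classical: logit responses [McKelvey and Palfrey, 1995], log-sum-exp smoothing [Nesterov, 2005], improvement paths in potential games [Monderer and Shapley, 1996], and the usual estimate for exponential weights [see Cesa-Bianchi and Lugosi, 2006]. The gain comes from combining them while moving *one team member at a time*. Payoffs are then exactly linear along each step, and the change in potential has a closed form. No gradient or smoothness constant has to be studied, and the stopping test is the team's equilibrium condition itself.

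For the Markov part we use Nash Value Iteration (Nash-VI) [Kearns et al., 2000] with the stage games of Maddila et al. [2026b]. The idea of discarding payoff terms that a player cannot influence is theirs, and they credit Tewolde and Conitzer [2024] for it. We reprove this reduction in a few lines. Additive transitions go back to Raghavan et al. [1985].

## 3 FINITE-HORIZON MULTI-ADVERSARIAL TEAM MARKOV GAMES

**Definition 1** (FH-MATMG). *A finite-horizon multi-adversarial team Markov game $\Gamma$ has a finite state set $\mathcal S$, a horizon $H$, an initial distribution $\rho$, team members $i\in\mathcal N$ and adversaries $j\in\mathcal M$, with $|\mathcal N|=n$ and $|\mathcal M|=m$. Their finite action sets are $\mathcal A_i$ and $\mathcal B_j$. When the team plays $\mathbf a$ and the adversaries play $\mathbf b$ in state $s$:*

- *adversary $j$ receives $r_j(s,\mathbf a,b_j)\in[0,1]$;*
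- *each team member $i$ receives $r_i=-\sum_{j\in\mathcal M}r_j$;*
- *the next state is drawn from $\mathbb P(\cdot|s,\mathbf a,\mathbf b)$.*

**Policies.** A non-stationary joint policy $(\mathbf x,\mathbf y)$ specifies mixed actions $\mathbf x_i^{s,h}\in\Delta(\mathcal A_i)$ and $\mathbf y_j^{s,h}\in\Delta(\mathcal B_j)$ for each state $s$ and step $h\le H$. Players randomise independently. Functions of actions are extended to mixed actions by expectation, and an action is identified with its point mass.

**$\varepsilon$-NE.** The *gain* of a unilateral deviation is the resulting increase in the deviator's expected total reward, starting from $s_1\sim\rho$. A joint policy is an $\varepsilon$-NE if no gain exceeds $\varepsilon$. The same terms are used for normal-form games.

**Assumption 1** (Polynomial Expectation Property of adversary rewards). *For rational mixed actions, $r_j(s,\mathbf x,\mathbf y_j)$ can be computed exactly in time polynomial in $n$, $\sum_i|\mathcal A_i|$, $|\mathcal B_j|$ and the bit lengths of $\mathbf x$ and $\mathbf y_j$.*

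The *natural parameters* of $\Gamma$ are $|\mathcal S|$, $H$, $\sum_i|\mathcal A_i|$, $\sum_j|\mathcal B_j|$ and the bit length of its rational data. By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is a positive integer.

## 4 APPROXIMATE NE COMPUTATION IN MATGS

A normal-form MATG is the one-shot case of Definition 1. Adversary $j$ receives $u_j(\mathbf a,b_j)\in[0,1]$, and every team member receives $-U(\mathbf a,\mathbf b)$, where $U=\sum_j u_j$.

Fix a precision $\delta$ such that $1/\delta$ is a positive integer, and put

$$B=\max\{2,|\mathcal B_1|,\dots,|\mathcal B_m|\},\qquad \lambda=\frac{2\lceil\log_2B\rceil}{\delta},\qquad \eta=\frac{\delta}{4m\lambda}.$$

The *logit response* of adversary $j$ to a team profile $\mathbf x$ is

$$\sigma_j(b)=\frac{e^{\lambda u_j(\mathbf x,b)}}{Z_j(\mathbf x)},\qquad Z_j(\mathbf x)=\sum_{b\in\mathcal B_j}e^{\lambda u_j(\mathbf x,b)}.$$

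**Algorithm 1: Small steps against logit responses**

1. Let $\mathbf x$ be any pure team profile.
2. For each $j$, round the logit response $\sigma_j$ at $\mathbf x$ to a distribution $\mathbf y_j$ with $\|\mathbf y_j-\sigma_j\|_1\le\delta/(4m)$.
3. If no team member $i$ has an action $a$ with $U(\mathbf x,\mathbf y)-U(a,\mathbf x_{-i},\mathbf y)>\delta$, return $(\mathbf x,\mathbf y)$.
4. Otherwise pick one such pair $(i,a)$, set $\mathbf x_i\leftarrow(1-\eta)\mathbf x_i+\eta a$, and go to line 2.

The rounding serves only to keep the numbers rational, and is specified in Observation 1.

**Proposition 1.** *Algorithm 1 returns a $\delta$-NE after at most $16m^2\lceil\log_2B\rceil/\delta^3$ updates.*

*Proof.* Since each $u_j$ lies in $[0,1]$, exchanging $\mathbf y$ and $\sigma$ changes the gain of any deviation by at most $\delta/4$.

*The output is a $\delta$-NE.* For team members, this is the test in line 3. For adversary $j$, let $u^*=\max_bu_j(\mathbf x,b)$. From $Z_j(\mathbf x)\ge e^{\lambda u^*}$ we get $u^*-u_j(\mathbf x,b)\le\frac1\lambda\ln\frac1{\sigma_j(b)}$. Average over $b\sim\sigma_j$ and use that entropy is at most $\ln B$:

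$$u^*-u_j(\mathbf x,\sigma_j)\le\frac{\ln B}{\lambda}\le\frac\delta2 .$$

So no adversary can gain more than $3\delta/4$ at $(\mathbf x,\mathbf y)$.

*The algorithm stops.* Consider the potential

$$\Phi(\mathbf x)=\frac1\lambda\sum_{j\in\mathcal M}\ln\frac{Z_j(\mathbf x)}{|\mathcal B_j|}\ \in[0,m].$$

Suppose that line 4 moves $\mathbf x$ to $\mathbf x'$ using $(i,a)$, and let

$$d_j(b)=u_j(a,\mathbf x_{-i},b)-u_j(\mathbf x,b)\in[-1,1].$$

The deviation to $a$ gains more than $3\delta/4$ against $\sigma$, which means that $\sum_j\mathbb E_{b\sim\sigma_j}[d_j(b)]<-3\delta/4$. Only one player has moved, so $u_j(\mathbf x',b)=u_j(\mathbf x,b)+\eta d_j(b)$ exactly. Hence

$$
\begin{aligned}
\Phi(\mathbf x')-\Phi(\mathbf x)
&=\frac1\lambda\sum_j\ln\mathbb E_{b\sim\sigma_j}\big[e^{\lambda\eta d_j(b)}\big]\\
&\le\eta\sum_j\mathbb E_{b\sim\sigma_j}[d_j(b)]+m\lambda\eta^2
\;<\;-\frac{3\eta\delta}{4}+\frac{\eta\delta}{4}=-\frac{\eta\delta}{2}.
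\end{aligned}
$$

The first inequality uses $\ln z\le z-1$ and $e^t\le1+t+t^2$ for $|t|\le1$, which applies because $\lambda\eta\le1$. There are therefore at most $2m/(\eta\delta)=16m^2\lceil\log_2B\rceil/\delta^3$ updates. □

**Observation 1** (Bit complexity). *All strategies in Algorithm 1 can be given bit length polynomial in $1/\delta$ and the total number of actions, independently of the payoffs. The algorithm runs in polynomial time whenever $u_j(\mathbf x,b)$ can be evaluated in polynomial time.*

*Proof.* After $t$ updates, the entries of $\mathbf x$ are multiples of $\eta^t$, where $1/\eta$ is an integer. In line 2, let $K=16mB/\delta$. Replace each entry of $\sigma_j$ except the last by a nonnegative multiple of $1/K$ in $[\sigma_j(b)-2/K,\sigma_j(b)]$, and give the remaining mass to the last entry. The $\ell_1$ error is at most $4B/K=\delta/(4m)$. This needs only polynomially many digits of exponentials of numbers in $[0,\lambda]$, which the Taylor series provides. All other operations are rational. □

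## 5 ADDITIVE TRANSITIONS FH-MATMG

**Definition 2** (AT-FH-MATMG). *An FH-MATMG has additive transitions if it is given with transition kernels $\mathbb P_k$ and weights $\omega_{k,s}\ge0$, for $k\in\mathcal N\cup\mathcal M$, such that $\sum_k\omega_{k,s}=1$ and*

$$\mathbb P(s'|s,\mathbf a,\mathbf b)=\underbrace{\sum_{i\in\mathcal N}\omega_{i,s}\mathbb P_i(s'|s,a_i)}_{\mathbb P_{\mathcal N}(s'|s,\mathbf a)}+\sum_{j\in\mathcal M}\omega_{j,s}\mathbb P_j(s'|s,b_j).$$

### 5.1 NASH-VI FOR AT-FH-MATMG

Given continuation values $V_{j,h+1}$, the stage MATG at $(s,h)$ has adversary payoffs

$$u_j^{s,h}(\mathbf a,b_j)=r_j(s,\mathbf a,b_j)+\sum_{s'}\Big[\mathbb P_{\mathcal N}(s'|s,\mathbf a)+\omega_{j,s}\mathbb P_j(s'|s,b_j)\Big]V_{j,h+1}(s').\tag{1}$$

**Algorithm 2: Nash-VI for AT-FH-MATMG**

Set $V_{j,H+1}=0$ for all $j\in\mathcal M$. For $h=H,\dots,1$ and each $s\in\mathcal S$:

1. Obtain $(\mathbf x^{s,h},\mathbf y^{s,h})$ by running Algorithm 1 with payoffs $u_j^{s,h}/H$ and precision $\delta=\varepsilon/H^2$.
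2. For each $j$, set $V_{j,h}(s)=r_j(s,\mathbf x^{s,h},\mathbf y_j^{s,h})+\sum_{s'}\mathbb P(s'|s,\mathbf x^{s,h},\mathbf y^{s,h})V_{j,h+1}(s')$.

Return the joint policy $(\mathbf x,\mathbf y)$.

**Theorem 1** (cf. Maddila et al. [2026b, Theorem 3]). *For every AT-FH-MATMG $\Gamma$ satisfying Assumption 1 and every $\varepsilon>0$, the output of Algorithm 2 is a non-stationary $\varepsilon$-NE. The running time is polynomial in $1/\varepsilon$ and the natural parameters of $\Gamma$.*

### 5.2 PROOF OF THE MAIN THEOREM

**Correctness of Algorithm 2.** Line 2 gives $0\le V_{j,h+1}\le H-h$. The bracket in (1) is nonnegative and has total mass at most one. Thus $u_j^{s,h}/H\in[0,1]$, and by Proposition 1, line 1 produces an $\varepsilon/H$-NE of the stage MATG (1).

For a team member $i$, put $V_{i,h}=-\sum_jV_{j,h}$. For every player $k$, define

$$Q_k^{s,h}(\mathbf a,\mathbf b)=r_k(s,\mathbf a,\mathbf b)+\sum_{s'}\mathbb P(s'|s,\mathbf a,\mathbf b)V_{k,h+1}(s'),$$

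so that $V_{k,h}(s)=Q_k^{s,h}(\mathbf x^{s,h},\mathbf y^{s,h})$ by line 2.

By additivity, $Q_j^{s,h}-u_j^{s,h}$ depends only on the actions of adversaries other than $j$. Summing over $j$ shows that $Q_i^{s,h}+\sum_ju_j^{s,h}$ depends only on $\mathbf b$. For every player $k$, then, $Q_k^{s,h}$ differs from $k$'s payoff in the stage MATG by a term that $k$ cannot influence. So no unilateral deviation at $(s,h)$ raises the expectation of $Q_k^{s,h}$ above $V_{k,h}(s)+\varepsilon/H$.

Now let $k$ follow any policy while the others follow the output. Telescoping gives

$$\mathbb E\Big[\sum_{h=1}^Hr_k(s_h,\mathbf a_h,\mathbf b_h)\Big]-\mathbb E_{s_1\sim\rho}[V_{k,1}(s_1)]=\sum_{h=1}^H\mathbb E\big[Q_k^{s_h,h}(\mathbf a_h,\mathbf b_h)-V_{k,h}(s_h)\big].$$

Each term on the right is at most $\varepsilon/H$, and is zero if $k$ also follows the output. Hence $k$ gains at most $\varepsilon$.

**Running time of Algorithm 2.** There are $|\mathcal S|H$ calls to Algorithm 1. By Observation 1, the strategies they return have polynomial bit length, regardless of the continuation values. By Assumption 1 and additivity, the expected rewards and transition probabilities in line 2 are then computable in polynomial time.

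Let $D$ be the product of the denominators of these polynomially many numbers. Each $V_{j,h}(s)\in[0,H]$ is a multiple of $D^{-(H-h+1)}$, so it too has polynomial bit length. The payoffs (1) can therefore be evaluated at mixed actions in polynomial time. By Observation 1, each call takes polynomial time. □

## 6 CONCLUDING REMARKS

The theorem follows from one bounded potential and backward induction. The proof uses the team's part $\mathbb P_{\mathcal N}$ of the transition only through its nonnegativity and the computability of its expectations. It therefore still applies when $\mathbb P_{\mathcal N}$ depends jointly on all the team's actions, as long as those two properties hold. This bears on the question of Maddila et al. [2026b] about weaker structural assumptions: additivity within the team can be dropped.

With a single adversary, one may take $u_1^{s,h}=Q_1^{s,h}$, and no additivity is needed. If expected transitions are computable in polynomial time, the same proof thus gives their single-adversary result (Theorem 1 there).

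## A NASH-VI WITH THE GRADIENT-BASED STAGE SOLVER

Section 5.2 applies to any polynomial-time stage solver whose output length is polynomially bounded independently of the payoffs. This appendix verifies that MATG-GDM is such a solver. We take it to be Algorithm 1 of Anagnostides et al. [2023] with a product of simplices on the adversaries' side. This agrees with the description in Maddila et al. [2026b, Appendix C]; we have not compared it with the pseudocode in Maddila et al. [2026a].

In the setting of Section 4, let $\mathcal X=\prod_i\Delta(\mathcal A_i)$ and $\mathcal Y=\prod_j\Delta(\mathcal B_j)$. Starting from any $\mathbf x\in\mathcal X$, the solver repeats two steps:

1. Find $\mathbf y\in\mathcal Y$ maximising $\sum_i\min_{a\in\mathcal A_i}U(a,\mathbf x_{-i},\mathbf y)$, which is a linear program. Stop if $(\mathbf x,\mathbf y)$ is a $\delta$-NE.
2. Let $\mathbf b$ be a profile of best responses to $\mathbf x$. Replace $\mathbf x$ by the Euclidean projection $\mathbf x^+$ of $\mathbf x-\gamma\nabla U(\mathbf x,\mathbf b)$ onto $\mathcal X$.

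Gradients are taken in $\mathbf x$. On $\mathcal X$, the first and second partial derivatives of the multilinear function $U(\cdot,\mathbf y)$ lie in $[0,m]$. So $\ell=m\sum_i|\mathcal A_i|$ bounds the norms of its gradient and Hessian. The diameter of $\mathcal X$ is at most $\sqrt{2n}$.

The descent estimate below is that of Davis and Drusvyatskiy [2019]. In place of the extension theorem of Anagnostides et al. [2023], we use the minimax theorem: a continuous convex–concave function on a product of compact convex sets has a saddle point.

**Proposition 2.** *Let $d_0=\delta/(8n^2\ell)$ and $0<\gamma\le d_0^2/(2\ell)$. The solver stops after at most $2m/(\gamma\ell^2d_0^2)$ updates. For the largest allowed $\gamma$, this is $\mathrm{poly}(\ell)/\delta^4$.*

*Proof.* Let $\phi(\mathbf x)=\max_{\mathbf y}U(\mathbf x,\mathbf y)$. The best gains of the adversaries and of the team members sum, respectively, to

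$$\alpha(\mathbf y)=\phi(\mathbf x)-U(\mathbf x,\mathbf y),\qquad \beta(\mathbf y)=\max_{\mathbf w\in\mathcal X}\langle\nabla U(\mathbf x,\mathbf y),\mathbf x-\mathbf w\rangle .$$

The objective in step 1 equals $n\phi(\mathbf x)-n\alpha-\beta$. If the solver does not stop at $\mathbf x$, it follows that $n\alpha+\beta>\delta$ on all of $\mathcal Y$.

The function $U(\mathbf z,\mathbf y)+\ell\|\mathbf z-\mathbf x\|^2$ is convex in $\mathbf z\in\mathcal X$ and affine in $\mathbf y\in\mathcal Y$. Take a saddle point $(\mathbf z,\bar{\mathbf y})$ and put $d=\|\mathbf z-\mathbf x\|$. The saddle value is

$$f(\mathbf x)=\min_{\mathbf w\in\mathcal X}\big\{\phi(\mathbf w)+\ell\|\mathbf w-\mathbf x\|^2\big\}=\phi(\mathbf z)+\ell d^2,\qquad 0\le f(\mathbf x)\le\phi(\mathbf x)\le m.$$

Since $\bar{\mathbf y}$ is a best response to $\mathbf z$, we have $\alpha(\bar{\mathbf y})\le2\ell d$. Optimality of $\mathbf z$ gives $\langle\nabla U(\mathbf z,\bar{\mathbf y}),\mathbf z-\mathbf w\rangle\le2\ell d\sqrt{2n}$ for all $\mathbf w\in\mathcal X$. Replacing $\mathbf z$ by $\mathbf x$ in this inner product adds at most $\ell d\sqrt{2n}+\ell d$. Therefore

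$$\delta/n<\alpha(\bar{\mathbf y})+\beta(\bar{\mathbf y})\le3(1+\sqrt{2n})\,\ell d\le8n\ell d,$$

so $d>d_0$. With $\mathbf g=\nabla U(\mathbf x,\mathbf b)$, Taylor's formula gives

$$\langle\mathbf g,\mathbf z-\mathbf x\rangle\le U(\mathbf z,\mathbf b)-U(\mathbf x,\mathbf b)+\tfrac\ell2d^2\le\phi(\mathbf z)-\phi(\mathbf x)+\tfrac\ell2d^2\le-\tfrac\ell2d^2 .$$

Projection does not increase the distance to $\mathbf z$, so

$$f(\mathbf x^+)\le\phi(\mathbf z)+\ell\|\mathbf z-\mathbf x+\gamma\mathbf g\|^2\le f(\mathbf x)-\gamma\ell^2d^2+\gamma^2\ell^3\le f(\mathbf x)-\tfrac12\gamma\ell^2d_0^2 .$$

As $f\in[0,m]$, the bound follows. □

To control bit lengths, take the largest allowed $\gamma$ and note that $f$ is $2\ell\sqrt{2n}$-Lipschitz on $\mathcal X$. Rounding each iterate to a sufficiently fine inverse-polynomial grid in $\mathcal X$ thus preserves half of the decrease. Running at precision $\delta/2$ and rounding the final $\mathbf y$ as in Observation 1 yields a $\delta$-NE of the required length. Linear programming and projection onto a simplex take polynomial time, so Theorem 1 also holds with this solver in line 1 of Algorithm 2.
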